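\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Approximation of barter exchanges with relaxed cycle length constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barter exchange on $n$ agents is cleared by vertex-disjoint cycles of length at most $L$. Without the length constraint, clearing takes polynomial time. We study the range in between: an algorithm may use cycles of length up to $K\ge L$, and is compared with the best solution that respects $L$. Let $L=\lceil n^a\rceil$ and $K=\lceil n^b\rceil$ for fixed rationals $0<a\le b<1$, and assume $\mathrm{P}\ne\mathrm{NP}$.

We prove that the best polynomial-time approximation ratio is $\Theta(n/K)$ for weighted graphs when $a>\frac12$, and for unweighted graphs when $2a+b>2$. For all remaining exponents with $b<2a$, we prove lower bounds of $n^{-\epsilon}L^2/K$ and $n^{-\epsilon}L/\sqrt K$ respectively, for every $\epsilon>0$. Hence both problems stay hard to approximate within a polynomial factor as long as $K$ is polynomially smaller than $\min\{L^2,n\}$.
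\end{abstract}

\section{Introduction}

In a kidney exchange, patients whose willing donors are incompatible with them trade donors along cycles of a compatibility digraph. All operations in a cycle have to take place together, so the length of a cycle is capped at some value $L$. The cap is what makes the problem difficult. An optimal set of cycles of unrestricted length can be found by bipartite matching, while the capped problem is \textsc{NP-hard} \cite{ABS} and \textsc{APX-hard} \cite{BMR}.

Luo, Tang, Wu and Zeng \cite{LTWZ} gave explicit inapproximability ratios. The largest is $\frac{14}{13}$, for weighted graphs with $L$ part of the input, and they asked for an improvement. Their hard instances have $n$ vertices and $L=\Theta(\sqrt n)$. In their experiments, they use the uncapped optimum as a benchmark for the capped one. The hard problem and its easy benchmark differ only in the length allowed, which suggests a question. \emph{How far must an algorithm exceed the cap before it can compete with the capped optimum?}

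The closest earlier result is due to Chalermsook, Laekhanukit and Nanongkai \cite[Theorem 1.5]{CLN}. For some $L\ge\sqrt n$, they show that it is \textsc{NP-hard} to distinguish digraphs with $n^{1/2-\epsilon}$ disjoint cycles of length $L$ from digraphs with at most $n^\epsilon$ disjoint cycles of length at most $2L-1$. This already gives a polynomial lower bound, but only when the cap is exceeded by a factor less than two.

Other related work concerns different regimes. For fixed $L$, packing cycles of length $L$ is hard to approximate within $\Omega(L/\log^7L)$ \cite{GL}, and general $L$-set packing has threshold $(\frac14+o(1))L$ \cite{HM}, both unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Maximizing the number of disjoint directed cycles, with no cap, has an $O(\sqrt n)$-approximation and nearly logarithmic hardness \cite{KNSVY,FS}. We know of no earlier polynomial lower bound that allows the cap to be exceeded by a polynomial factor.

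\subsection{Our contribution}

Let $L=\lceil n^a\rceil$ be the cap and $K=\lceil n^b\rceil$ the length allowed to the algorithm, for fixed rationals $0<a\le b<1$. The first two results assume $\mathrm P\ne\mathrm{NP}$ and $b<2a$.

\begin{enumerate}
\item For weighted graphs, no polynomial-time algorithm has a ratio below $\min\{n,n^{-\epsilon}L^2\}/(6K)$, for any sufficiently small $\epsilon>0$. For $a>\frac12$ this bound is $n/(6K)$. Weights $0$ and $1$ suffice.

\item For unweighted graphs, the corresponding bound is $\min\{n,n^{-\epsilon}L\sqrt K\}/(12K)$. For $2a+b>2$ it is $n/(12K)$.

\item We give a deterministic algorithm with ratio $O(n/K)$, where the constant depends on $a$ and $b$. So the two bounds of order $n/K$ are optimal up to a constant factor.

\item Without any complexity assumption, we give planar examples on which the linear relaxation of the capped problem can be rounded with constant loss only by using cycles of length $\Omega(L^2)$.
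\end{enumerate}

These results show how far the ratio $\frac{14}{13}$ can be raised. At the cap $L=\lceil\sqrt n\,\rceil$, the best ratio for weighted graphs is $n^{1-b}$, up to a factor $n^\epsilon$, for every $b\in[\frac12,1)$. In particular, cycles of length $n^{0.99}$ are not enough for a constant approximation, although cycles of length $n$ give at least the capped optimum.

The reduction combines two known ideas. Guruswami et al.\ \cite{GKRSY} prove hardness of disjoint paths by placing an instance of the directed two-paths problem at every crossing of a grid. A planar example of Wollan, reported in \cite{KK}, shows that cycles through prescribed vertices may pairwise intersect even though no small set meets them all. We place the two-paths instances on a cylinder in the spirit of that example. In a negative instance, at most one cycle of a solution can then collect any weight, however long the cycles are.

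\section{Preliminary}

\subsection{The kidney exchange problem}

Let $G=(V,E)$ be a loopless digraph with $n$ vertices and nonnegative rational arc weights $w$. For a directed cycle $C$, write $|C|$ for its length and $w(C)$ for its weight. An \emph{exchange} is a set of vertex-disjoint directed cycles. Let $\OPT_L(G)$ be the maximum weight of an exchange whose cycles have length at most $L$.

As in \cite{LTWZ}, the problem of finding such an exchange is called \textsc{Max-Weight-$L$-Exchange}. It is called \textsc{Max-Size-$L$-Exchange} when all weights are $1$, in which case the objective is the number of covered vertices.

\begin{definition}
Let $K\ge L$. An algorithm is \emph{$K$-relaxed with ratio $\rho$} if it always returns an exchange whose cycles have length at most $K$ and whose weight is at least $\OPT_L(G)/\rho$.
\end{definition}

The \emph{cycle relaxation} has a variable $x_C\ge0$ for each cycle of length at most $L$. It maximizes $\sum_C w(C)x_C$ subject to $\sum_{C\ni v}x_C\le1$ for every vertex $v$. Its value is at least $\OPT_L(G)$.

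\subsection{Gap problems and inapproximability}

Our gap problems use different caps in their two cases. Suppose that $A>B$ and that it is \textsc{NP-hard} to distinguish $\OPT_L(G)\ge A$ from $\OPT_K(G)\le B$. A $K$-relaxed algorithm with ratio $\rho<A/B$ returns weight greater than $B$ in the first case and at most $B$ in the second. So no such algorithm runs in polynomial time unless $\mathrm P=\mathrm{NP}$.

\begin{definition}
\textsc{2-Linkage} is the following decision problem.

\textbf{Input:} A digraph $H$ with four distinct vertices $s_1,t_1,s_2,t_2$.

\textbf{Output:} Whether $H$ has a \emph{linkage}, that is, vertex-disjoint directed paths $P_1$ from $s_1$ to $t_1$ and $P_2$ from $s_2$ to $t_2$.
\end{definition}

\begin{theorem}[Fortune, Hopcroft and Wyllie \cite{FHW}]
\textsc{2-Linkage} is \textsc{NP-complete}.
\end{theorem}

We may assume that $H$ contains the arcs $(s_1,t_2)$ and $(s_2,t_1)$. Each of them has one end on $P_1$ and the other on $P_2$, so no linkage can use it, and adding it does not change the answer.

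\section{Max-Weight-$L$-Exchange}

\begin{theorem}\label{thm:weight}
Fix rationals $0<a\le b<1$ and $0<\epsilon<2a-b$. For graphs with $n$ vertices, let
\[
L=\lceil n^a\rceil,\qquad K=\lceil n^b\rceil,\qquad M=\min\{n,\;n^{-\epsilon}L^2\}.
\]
It is \textsc{NP-hard} to distinguish $\OPT_L\ge M/6$ from $\OPT_K\le K$, even if all weights are $0$ or $1$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time $K$-relaxed algorithm for \textsc{Max-Weight-$L$-Exchange} has a ratio below $M/(6K)$.
\end{theorem}

If $a>\frac12$, we can take $\epsilon=2a-1$, which gives $M=n$.

\medskip\noindent\textbf{Proof}. We reduce from \textsc{2-Linkage}. Let $H$ be an instance with $h$ vertices.

\medskip\noindent\textbf{Construction:} For positive integers $k$ and $\ell$, we define a digraph $G(H,k,\ell)$. It has $2k$ \emph{columns} arranged around a cylinder, with column indices taken modulo $2k$. Column $c$ consists of disjoint copies $B(c,1),\dots,B(c,k)$ of $H$, called \emph{boxes}. The box $B(c,j)$ is at \emph{level} $j$. The boxes are connected in three ways.

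\begin{itemize}
\item \emph{Lane arcs.} For all $c$ and $j$, there is an arc from $t_1$ in $B(c,j)$ to $s_1$ in $B(c+1,j)$.

\item \emph{Column arcs.} Odd columns lead up and even columns lead down. For $j<k$ and odd $c$, there is an arc from $t_2$ in $B(c,j)$ to $s_2$ in $B(c,j+1)$. For $j<k$ and even $c$, there is an arc from $t_2$ in $B(c,j+1)$ to $s_2$ in $B(c,j)$.

\item \emph{Tips.} For $i=1,\dots,k$, a directed path $Q_i$ leads from $t_2$ in $B(2i-1,k)$ through $\ell$ new vertices to $s_2$ in $B(2i,k)$. We call $Q_i$ a \emph{tip}, and its new vertices \emph{tip vertices}.
\end{itemize}

The graph has $2k^2h$ vertices in boxes and $k\ell$ tip vertices. An arc has weight $1$ if it enters a tip vertex, and weight $0$ otherwise. Thus the weight of a cycle is its number of tip vertices.

\medskip\noindent\textbf{Completeness:}

\begin{lemma}\label{lem:yes}
If $H$ has a linkage, then $G(H,k,\ell)$ has an exchange that covers all tip vertices and whose cycles have length at most $4kh+\ell$.
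\end{lemma}

Let $P_1,P_2$ be a linkage. For $i=1,\dots,k$, define a cycle $C_i$ as follows.
\begin{enumerate}
\item Start at $t_1$ in $B(2i,i)$. Follow the lane arcs of level $i$ around the cylinder to $s_1$ in $B(2i-1,i)$, crossing every intermediate box along $P_1$.
\item Take the arc $(s_1,t_2)$. Go up column $2i-1$, crossing the boxes of levels $i+1,\dots,k$ along $P_2$.
\item Traverse $Q_i$. Go down column $2i$, crossing the boxes of levels $k,\dots,i+1$ along $P_2$.
\item Enter $B(2i,i)$ at $s_2$ and close the cycle with the arc $(s_2,t_1)$.
\end{enumerate}

Consider a box of level $j$ in column $2i-1$ or $2i$. If $j\le i$, only $C_j$ visits it. If $j>i$, then $C_j$ crosses it along $P_1$, $C_i$ crosses it along $P_2$, and no other cycle visits it. So the cycles are disjoint. Each visits at most $4k$ boxes and exactly one tip, and every tip is visited. This proves Lemma~\ref{lem:yes}.

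\medskip\noindent\textbf{Soundness:}

\begin{lemma}\label{lem:no}
If $H$ has no linkage, then in every exchange of $G(H,k,\ell)$, with no restriction on lengths, at most one cycle contains tip vertices.
\end{lemma}

Call the lane arcs and the tips \emph{links}. Every link leads from some column $c$ to column $c+1$. A lane arc has the level of its two boxes, and we give each tip level $k+1$. The links from $c$ to $c+1$ then have distinct levels. A cycle that contains a tip vertex traverses the whole tip, because tip vertices have in-degree and out-degree one.

Fix an exchange, and call a link \emph{used} if one of its cycles traverses it. Each used link entering column $c$ is followed by a path inside that column, which we call a \emph{passage}, and then by a used link leaving the column. This gives a bijection from the used links entering column $c$ to the used links leaving it. Distinct passages are vertex-disjoint, whether or not they lie on the same cycle. All column arcs of a column point the same way, so a passage meets each box in at most one subpath.

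We claim that the bijection preserves the order of levels. Suppose that two passages $P,P'$ violate this. Let $P$ be entered by a link of level $\alpha$ and left by a link of level $\beta$, and define $\alpha',\beta'$ likewise for $P'$.
\begin{itemize}
\item If $c$ is odd, levels do not decrease along a passage. Name the passages so that $\alpha<\alpha'$ and $\beta>\beta'$. Then $\alpha<\alpha'\le\beta'<\beta$.
\item If $c$ is even, levels do not increase. Name the passages so that $\alpha>\alpha'$ and $\beta<\beta'$. Then $\alpha>\alpha'\ge\beta'>\beta$.
\end{itemize}
In both cases $\beta'$ lies strictly between $\alpha$ and $\beta$. Hence $\beta'\le k$, and $P$ crosses the box $B(c,\beta')$ from $s_2$ to $t_2$.

The passage $P'$ is followed by the lane arc of level $\beta'$, so it ends at $t_1$ in this box. A box can be entered only at $s_1$ or $s_2$. Since $s_2$ lies on $P$, the passage $P'$ enters at $s_1$. The parts of $P'$ and $P$ in the box therefore form a linkage of $H$. This contradiction proves the claim.

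Suppose now that some link is used. By the claim, every column is entered and left by used links, and the highest used link entering a column is followed by the highest used link leaving it. So the $2k$ highest used links, one for each column, lie on a single cycle. A used tip has level $k+1$ and is therefore one of these links. This proves Lemma~\ref{lem:no}.

\medskip\noindent\textbf{Inapproximability ratio:} Put $n=(8h)^d$, where $d\ge1/\epsilon$ is a sufficiently large integer constant. Then $8h\le n^\epsilon$. Also $M/6>K$, because $b<1$ and $b<2a-\epsilon$. Choose
\[
\ell=\lfloor L/2\rfloor,\qquad
k=\Big\lfloor\min\Big\{\frac{L}{8h},\,\frac nL\Big\}\Big\rfloor .
\]
Since $\epsilon<2a-b\le a$, we have $8h\le L\le n$. Hence $k\ge1$ and $\ell\ge L/3$. From $kh\le L/8$ and $kL\le n$ we get
\begin{equation}\label{eq:fit}
4kh+\ell\le L,\qquad 2k^2h+k\ell\le\tfrac34kL\le n .
\end{equation}
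Let $G$ be $G(H,k,\ell)$, padded with isolated vertices to have exactly $n$ vertices. It can be built in time polynomial in $h$.

Suppose that $H$ has a linkage. Using Lemma~\ref{lem:yes} and the bound $\lfloor z\rfloor\ge z/2$ for $z\ge1$,
\[
\OPT_L(G)\ \ge\ k\ell\ \ge\ \frac16\min\Big\{\frac{L^2}{8h},\,n\Big\}\ \ge\ \frac M6 .
\]
Suppose that $H$ has no linkage. By Lemma~\ref{lem:no}, all the weight of an exchange lies on one cycle. A cycle of length at most $K$ has weight at most $K$, so $\OPT_K(G)\le K$. \hfill$\square$

\section{Max-Size-$L$-Exchange}

Without weights, the vertices in the boxes also count. We use fewer boxes, so that covering all of them is worth no more than one long cycle.

\begin{theorem}\label{thm:size}
Fix rationals $0<a\le b<1$ and $0<\epsilon<a-b/2$. For unweighted graphs with $n$ vertices, let
\[
L=\lceil n^a\rceil,\qquad K=\lceil n^b\rceil,\qquad M'=\min\{n,\;n^{-\epsilon}L\sqrt K\}.
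\]
It is \textsc{NP-hard} to distinguish $\OPT_L\ge M'/6$ from $\OPT_K\le 2K$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time $K$-relaxed algorithm for \textsc{Max-Size-$L$-Exchange} has a ratio below $M'/(12K)$.
\end{theorem}

If $2a+b>2$, we can take $\epsilon=a+b/2-1$, which gives $M'=n$.

\medskip\noindent\textbf{Proof}. We again reduce from \textsc{2-Linkage}.

\medskip\noindent\textbf{Construction:} Put $n=(8h)^d$ for a sufficiently large integer constant $d\ge1/\epsilon$, and choose
\[
\ell=\lfloor L/2\rfloor,\qquad
k=\Big\lfloor\min\Big\{\frac{\sqrt K}{8h},\,\frac nL\Big\}\Big\rfloor .
\]
We have $\epsilon<a-b/2\le b/2$, so $8h\le n^\epsilon\le\sqrt K$ and $k\ge1$. We also have $b<2a$, so $\sqrt K\le L$. Thus $kh\le L/8$ and $kL\le n$, and \eqref{eq:fit} holds. Let $G$ be $G(H,k,\ell)$ with unit weights, padded with isolated vertices to have $n$ vertices.

\medskip\noindent\textbf{Completeness:} If $H$ has a linkage, Lemma~\ref{lem:yes} gives
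\[
\OPT_L(G)\ \ge\ k\ell\ \ge\ \frac16\min\Big\{\frac{L\sqrt K}{8h},\,n\Big\}\ \ge\ \frac{M'}6 .
\]

\medskip\noindent\textbf{Soundness:} Suppose that $H$ has no linkage. By Lemma~\ref{lem:no}, an exchange with cycles of length at most $K$ covers at most $K$ tip vertices. The boxes contain $2k^2h\le K/(32h)$ vertices in total. Therefore $\OPT_K(G)\le2K$.

\medskip\noindent\textbf{Inapproximability ratio:} The two thresholds have quotient $M'/(12K)$. It grows polynomially with $n$, because $b<1$ and $\epsilon<a-b/2$. In particular, the two cases are disjoint for large $d$. \hfill$\square$

\section{Algorithm for Max-Weight-$L$-Exchange}

The algorithm selects a valuable set of at most $K$ vertices and solves the uncapped problem on it. No cycle of that solution can be longer than $K$.

\begin{theorem}\label{thm:alg}
Let $2\le L\le K\le n$, and let $r$ be the least positive integer with $(8n/K)^r\ge4L$. There is a deterministic polynomial-time $K$-relaxed algorithm for \textsc{Max-Weight-$L$-Exchange} with ratio $18r\cdot n/K$. The guarantee also holds against the value of the cycle relaxation.
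\end{theorem}

For $L=\lceil n^a\rceil$ and $K=\lceil n^b\rceil$ with $b<1$, we have $4L\le8n^a$ and $8n/K\ge4n^{1-b}$. Hence $r\le\max\{2,\lceil a/(1-b)\rceil\}$, and the ratio is $O(n/K)$.

We use the following standard consequence of Birkhoff's theorem.

\begin{lemma}\label{lem:cover}
Let $\mathcal T$ be a family of cycles inside a vertex set $U$, with each vertex on at most $r$ of them. In polynomial time we can find an exchange inside $U$ of weight at least $\frac1r\sum_{C\in\mathcal T}w(C)$.
\end{lemma}

\noindent\textbf{Proof}. For distinct $u,v\in U$, let $A_{uv}$ be the number of cycles of $\mathcal T$ that use the arc $(u,v)$, divided by $r$. Let $1-A_{vv}$ be the number of cycles through $v$, divided by $r$.

The matrix $A$ is doubly stochastic, so it is a convex combination of permutation matrices supported on arcs and diagonal entries. Each such permutation is an exchange, with its fixed points uncovered. Their average weight is $\frac1r\sum_{C\in\mathcal T}w(C)$. A maximum-weight permutation of this kind can be found by bipartite matching. \hfill$\square$

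\medskip\noindent\textbf{Proof of Theorem~\ref{thm:alg}}.

\medskip\noindent\textbf{Solving the relaxation:} The dual of the cycle relaxation has variables $y_v\ge0$ and constraints $\sum_{v\in C}y_v\ge w(C)$. They can be separated as in the pricing of cycles in \cite{GKW}. Give the arc $(u,v)$ the value $w(u,v)-y_u$, and find by dynamic programming a closed walk of maximum value with at most $L$ arcs. If its value is positive, the walk decomposes into cycles of length at most $L$, and one of them violates its constraint. Otherwise no constraint is violated.

The ellipsoid method \cite{GLS} therefore gives an optimal primal solution $x$ with polynomial support. Summing the vertex constraints gives
\begin{equation}\label{eq:length}
\sum_C|C|\,x_C\le n .
\end{equation}
Write the value of $x$ as $Z_1+Z_2$, where $Z_1$ is contributed by the cycles with $|C|>K/2$.

\medskip\noindent\textbf{Long cycles:} By \eqref{eq:length}, the variables of the cycles with $|C|>K/2$ sum to at most $2n/K$. So the heaviest cycle in the support has weight $W_1\ge Z_1K/(2n)$. This cycle alone is our first candidate.

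\medskip\noindent\textbf{Short cycles:} Let $\mathcal S$ be the set of cycles in the support with $|C|\le K/2$. We choose a subfamily by the method of pessimistic estimators \cite{Rag}. Let $e_r$ be the $r$-th elementary symmetric polynomial. For $\xi\in[0,1]^{\mathcal S}$ and $C\in\mathcal S$, define
\[
g_C(\xi)=1-\frac2K\sum_{D\in\mathcal S\setminus\{C\}}|D|\,\xi_D
-\sum_{v\in C}e_r\big(\xi_D: D\in\mathcal S\setminus\{C\},\ v\in D\big),
\]
and put
\[
\Psi(\xi)=\sum_{C\in\mathcal S}w(C)\,\xi_C\,g_C(\xi).
\]
The polynomial $\Psi$ is multilinear, and it can be evaluated in polynomial time because $e_r$ can be computed by dynamic programming.

Start from $\xi=px$, where $p=K/(8n)$. By \eqref{eq:length}, the first term subtracted in $g_C$ is at most $2pn/K=\frac14$. The arguments of each $e_r$ sum to at most $p$, so the second term is at most $Lp^r\le\frac14$. Hence $\Psi(px)\ge pZ_2/2$.

Since $\Psi$ is affine in each coordinate, we can set the coordinates to $0$ or $1$, one at a time, without decreasing it. For the resulting vector $\xi$, let
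\[
\mathcal T=\{C\in\mathcal S:\ \xi_C=1,\ g_C(\xi)>0\},
\]
and let $U$ be the set of vertices on these cycles. The family $\mathcal T$ has three properties.
\begin{enumerate}
\item Its total weight is at least $\Psi(\xi)\ge pZ_2/2$. Indeed, $g_C\le1$, and the terms of $\Psi$ outside $\mathcal T$ are nonpositive.

\item It covers at most $K$ vertices. If $C\in\mathcal T$, then $|C|\le K/2$, and $g_C(\xi)>0$ implies that the other cycles of $\mathcal T$ have total length less than $K/2$.

\item Each vertex lies on at most $r$ of its cycles. If $v\in C\in\mathcal T$, the value of $e_r$ at $v$ in $g_C$ is a nonnegative integer less than $1$. So fewer than $r$ other cycles of $\mathcal T$ contain $v$.
\end{enumerate}
Lemma~\ref{lem:cover} now gives an exchange inside $U$ of weight $W_2\ge pZ_2/(2r)=Z_2K/(16rn)$. Its cycles have length at most $|U|\le K$. This is our second candidate.

\medskip\noindent\textbf{Approximation ratio:} We return the heavier candidate. Then
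\[
\OPT_L\ \le\ Z_1+Z_2\ \le\ \frac{2n}{K}W_1+\frac{16rn}{K}W_2\ \le\ \frac{18rn}{K}\max\{W_1,W_2\}.
\]
\hfill$\square$

\section{An unconditional example}

Replacing each box by a single vertex gives an obstruction that needs no complexity assumption. It is a version of Wollan's example with long tips.

\begin{theorem}\label{thm:example}
For every $L\ge8$, there is a planar digraph with at most $L^2/8$ vertices and weights $0$ and $1$ whose cycle relaxation with cap $L$ has value at least $L^2/96$, while $\OPT_K\le K$ for every $K$.
\end{theorem}

\noindent\textbf{Proof}. Take $k=\lfloor L/8\rfloor$ and $\ell=\lfloor L/2\rfloor$. In the construction of Section 3, let each box be one vertex that plays all four roles $s_1,t_1,s_2,t_2$. The graph has $2k^2+k\ell\le L^2/8$ vertices. It is planar: draw the levels as concentric circles, the columns as radial segments, and the tips outside the last circle.

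The cycles $C_1,\dots,C_k$ have length at most $4k+\ell\le L$, and each vertex lies on at most two of them. Giving each the value $\frac12$ is feasible and has weight $k\ell/2\ge L^2/96$.

Two disjoint passages cannot visit the same box, so the proof of Lemma~\ref{lem:no} applies. All the weight of an exchange lies on one cycle, and hence $\OPT_K\le K$. \hfill$\square$

\medskip
By Lemma~\ref{lem:cover} with $r=2$, the uncapped optimum of this graph is also at least $L^2/96$. Thus neither the cycle relaxation nor the uncapped benchmark can be approached within a constant factor by cycles of length $o(L^2)$.

\section{Conclusion and future work}

Table~\ref{tab} summarizes the results. The upper bound $O(L)$ needs no longer cycles. It follows by applying the hypergraph matching algorithm of Chan and Lau \cite{CL}, whose guarantee is relative to the linear relaxation, to the support of $x$.

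\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Problem & Range & Lower bound & Upper bound\\
\hline\hline
\textsc{Max-Weight} & $a>1/2$ & $n/(6K)$ & $O(n/K)$\\
\textsc{Max-Weight} & $a\le1/2$, $b<2a$ & $n^{-\epsilon}L^2/K$ & $O(\min\{L,n/K\})$\\
\hline
\textsc{Max-Size} & $2a+b>2$ & $n/(12K)$ & $O(n/K)$\\
\textsc{Max-Size} & $2a+b\le2$, $b<2a$ & $n^{-\epsilon}L/\sqrt K$ & $O(\min\{L,n/K\})$\\
\hline
\end{tabular}
\caption{Ratios of polynomial-time $K$-relaxed algorithms for $L=\lceil n^a\rceil$ and $K=\lceil n^b\rceil$, with fixed rationals $0<a\le b<1$. The lower bounds assume $\mathrm P\ne\mathrm{NP}$.}
\label{tab}
\end{table}

The first and third rows are tight up to constant factors. The boundary cases $a=\frac12$ for weighted graphs and $2a+b=2$ for unweighted graphs are tight up to a factor $n^\epsilon$.

We have not determined the ratio for smaller caps. The main question is whether the quadratic bound is the truth there: do cycles of length $L^2\,\mathrm{polylog}(n)$ always suffice for a polylogarithmic approximation? Finally, our reduction needs $L$ to grow with the input, so it does not improve the bounds of \cite{LTWZ} for $L=3$.

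\end{document}
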